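# Neural Snowflakes: Universal Graph Embedding via Closest-Pair Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sáez de Ocáriz Borde and Kratsios proved that a ReLU network and a neural snowflake can represent any finite weighted graph isometrically. The resulting quasi-metric satisfies a relaxed triangle inequality whose constant depends only on the number of vertices. Their proof imports this uniform bound from an embedding theorem of Deza and Maehara. We give a short proof that imports no embedding or memorization theorem. Its core is one induction, which cancels mass between the closest two points of opposite sign. The proof improves both constants in the theorem and uses an encoder with one hidden layer. It also determines the largest snowflake exponent that makes every $n$-point metric space Euclidean.

## 1 Introduction

Latent graph inference places data in a representation space and reads off edges from the distances there. It therefore needs spaces that can hold the geometry of any graph. The main universality result of Sáez de Ocáriz Borde and Kratsios (2024, Theorem 2) says that their *neural snowflakes* provide such spaces. Every weighted graph on $I$ vertices is represented exactly, and the triangle inequality is relaxed by a factor of at most $2^{O(I)}$.

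The difficulty lies in this last bound. A small enough power of a finite metric is nearly equilateral, and hence Euclidean. However, the power obtained in this way depends on the *aspect ratio*, the largest distance divided by the smallest non-zero one. The theorem requires a bound that is independent of the edge weights.

**Contributions.** We prove the whole theorem, including the uniform bound and the case of trees. The main step, Lemma 1, is an induction that uses the triangle inequality once per term. The only outside tools are the Cauchy–Schwarz inequality, convexity and concavity of powers, and elementary linear algebra. The same lemma gives the optimal snowflake exponent, which answers a question recorded by Faver et al. (2014, Remark 3.7).

## 2 Background

**Related Work.** The closest earlier result is due to Deza and Maehara (1990, Corollary 3): for any metric $\rho$ on $n$ points, $\rho^\theta$ is Euclidean when $\theta=\frac12\log_2\frac{n}{n-1}$. Weston (1995) independently obtained an exponent depending only on $n$. The optimal exponent was known for four points (Blumenthal, 1953) and for six (Deza and Maehara, 1990).

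Le Donne, Rajala and Walsberg (2018, Proposition 2.2) and Weston (2008, Theorem 4.1) give short perturbative arguments. Their exponents depend on the aspect ratio, so they do not yield the uniform bound. Weston's result contains our Corollary 1 for spaces of aspect ratio at most $2$, including the extremal complete bipartite example.

Three standard constructions are reproduced below: the Gram matrix of Schoenberg (1935), the folklore embedding of a tree with one coordinate per edge, and the ReLU interpolation of Zhang et al. (2017, Theorem 1). We know the papers of Deza and Maehara and of Weston (1995) through their stated results, and we claim no priority for choosing a closest pair. Our contribution is inequality (3), which passes through the induction without loss.

**Graphs.** A weighted graph $\mathcal G=(V,E,W)$ has edge weights $W:E\to(0,\infty)$ and shortest-path distance $d_{\mathcal G}$. As in the source paper's definition of universality, graphs are finite and connected, so $d_{\mathcal G}$ is a metric.

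**Quasi-Metric Spaces.** A quasi-metric is a symmetric non-negative function $\rho$ that vanishes exactly on the diagonal and, for some $\kappa\ge1$, satisfies the *$\kappa$-relaxed triangle inequality*
$$\rho(x,y)\le\kappa\big(\rho(x,z)+\rho(z,y)\big).$$
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell^1$ norm. A vector $a\in\mathbb R^V$ is *balanced* if $\sum_v a_v=0$.

## 3 Power Geometries via Neural Snowflakes

For a vector $u$, let $\sigma_{\beta,\gamma}(u)$ be the matrix whose $j$-th row is
$$\big(1-e^{-|u_j|},\ |u_j|^\beta,\ \log(1+|u_j|)^\gamma\big).$$
A *neural snowflake* is a function $f:[0,\infty)\to[0,\infty)$ of the form
$$t_0=t,\qquad t_i=B^{(i)}\sigma_{\beta_i,\gamma_i}(A^{(i)}t_{i-1})\,C^{(i)}\quad(1\le i\le L),\qquad f(t)=t_L^{1+|p|}.$$
Here $A^{(i)},B^{(i)},C^{(i)}$ are non-zero matrices of compatible sizes with non-negative entries, $C^{(i)}$ is $3\times1$, $0<\beta_i\le1$, $0\le\gamma_i\le1$ and $p\in\mathbb R$. One writes $\|x-y\|_f=f(\|x-y\|)$.

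**Example 1 (Powers).** For $q\ge1$, the function $f(t)=t^q$ is a neural snowflake. Take $L=1$, $A^{(1)}=B^{(1)}=(1)$, $C^{(1)}=(0,1,0)^\top$, $\beta_1=\gamma_1=1$ and $p=q-1$. Convexity gives $(s+t)^q\le2^{q-1}(s^q+t^q)$ for $s,t\ge0$. Hence $\|\cdot\|_f$ satisfies the $2^{q-1}$-relaxed triangle inequality on every $\mathbb R^d$.

## 4 Embedding Guarantees

### 4.1 Universal Graph Embedding

A graph with one vertex is represented by a constant encoder and $f(t)=t$, so we assume that there are at least two.

**Theorem 1 (Universal Graph Embedding).** *Let $D\in\mathbb N_+$, and let $\mathcal G=(V,E,W)$ be a weighted graph with $V\subseteq\mathbb R^D$ and $I\ge2$ vertices. Set $m=\max\{I,4\}$ and*
$$q=\begin{cases}2&\text{if }\mathcal G\text{ is a tree},\\[2pt] 2\big/\log_2\frac{m}{m-2}&\text{otherwise}.\end{cases}$$
*Let $f$ be the neural snowflake $f(t)=t^q$. There is a ReLU multilayer perceptron (MLP) $\mathcal E:\mathbb R^D\to\mathbb R^{I-1}$, with one hidden layer of $I$ neurons, such that*
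$$d_{\mathcal G}(u,v)=\|\mathcal E(u)-\mathcal E(v)\|_f\qquad\text{for all }u,v\in V.$$
*The space $(\mathbb R^{I-1},\|\cdot\|_f)$ satisfies the $2^{q-1}$-relaxed triangle inequality.*

**Comparison: The Original Statement.** For every $I\ge2$ we have $\frac m{m-2}\ge1+\frac1{I-1}$, and so $q\le2/\log_2(1+\frac1{I-1})$. This gives the original constant $2^{O(\log(1+\frac1{I-1})^{-1})}$. For large $I$, our exponent is asymptotic to $I\ln2$, against $2I\ln 2$ in the original proof. For trees our constant is $2$, which implies the original constant $8$.

**Comparison: The Original Proof.** That proof invokes four outside results. The table shows what replaces each of them.

| Task | Original proof | Here |
|---|---|---|
| Embed a power of $d_{\mathcal G}$ | Deza and Maehara (1990, Corollary 3) | One induction and a Gram matrix |
| Lower the exponent | Schoenberg (1937) | Not needed |
| Embed trees | Maehara (1986, Theorem 6) | An explicit formula |
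| Build the encoder | Kratsios et al. (2023, Lemma 20) | A triangular linear system |

The first row is the substantial one. It amounts to showing that $\sum_{u,v}a_ua_v\,d_{\mathcal G}(u,v)^{2/q}\le0$ for balanced $a$. We compare this sum with the same sum on the complete bipartite graph that joins the positive entries of $a$ to the negative ones. The metric is rescaled at each step of the induction, so the aspect ratio never appears.

### 4.2 The Optimal Snowflake Exponent

The following by-product is not needed for Theorem 1. For $n\ge4$, set
$$m_n=\frac{4\lfloor n/2\rfloor\lceil n/2\rceil}{n},\qquad \theta_n=\frac12\log_2\frac{m_n}{m_n-2}.$$
Thus $m_n=n$ for even $n$ and $m_n=n-1/n$ for odd $n$. In both cases $m_n\ge4$.

**Corollary 1 (Optimal Exponent).** *Let $n\ge4$ and $\theta>0$. The space $(V,\rho^\theta)$ embeds isometrically in Euclidean space for every $n$-point metric space $(V,\rho)$ if and only if $\theta\le\theta_n$. When $\theta<\theta_n$, the image is affinely independent.*

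This recovers the known values $\theta_4=\frac12$ and $\theta_6=\frac12\log_2\frac32$.

## 5 Conclusion

The universality of neural snowflakes follows from one inequality, which compares an arbitrary metric with a complete bipartite graph. Cancelling a closest pair proves that inequality, and linear algebra then produces the embedding and the encoder. The comparison is an equality on the complete bipartite graph itself, which is why it also gives the optimal exponent.

## A Proofs

### A.1 Lemmata

Fix a finite set $V$ with at least two points, and a real number $m\ge4$ such that
$$\|a\|_1^2\le m\|a\|^2\qquad\text{for every balanced }a\in\mathbb R^V.\tag{1}$$
By Cauchy–Schwarz, $m=\max\{\#V,4\}$ is one such number. Put
$$\lambda=\frac m{m-2}\in(1,2],\qquad \alpha=\log_2\lambda\in(0,1].$$

**Lemma 1 (Closest-Pair Cancellation).** *For every metric $\rho$ on $V$ and every balanced $a\in\mathbb R^V$,*
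$$Q_\rho(a):=\sum_{u,v\in V}a_ua_v\,\rho(u,v)^\alpha\le0.$$

*Proof.* By (1), every balanced $a$ satisfies
$$\Phi(a):=\frac{\lambda-1}2\|a\|_1^2-\lambda\|a\|^2=\frac{\|a\|_1^2-m\|a\|^2}{m-2}\le0.\tag{2}$$
Rescaling $\rho$ does not change the sign of $Q_\rho(a)$, so it suffices to prove the following:
$$\text{if }\rho(u,v)\ge1\text{ whenever }a_ua_v<0,\quad\text{then}\quad Q_\rho(a)\le\Phi(a).\tag{3}$$
We induct on the number of non-zero entries of $a$, for all metrics at once. The case $a=0$ is trivial.

**Choosing the pair.** Among all pairs with $a_x>0>a_y$, choose one that minimizes $\delta=\rho(x,y)\ge1$. We may assume that $\delta=1$. Indeed, $\rho/\delta$ still satisfies the hypothesis of (3), and the conclusion for $\rho/\delta$ gives $Q_\rho(a)\le\delta^\alpha\Phi(a)\le\Phi(a)$ by (2).

**Cancelling.** Write $\mathbf 1_v$ for the standard basis vectors of $\mathbb R^V$, and set
$$s=\min\{a_x,-a_y\},\qquad b=a-s(\mathbf 1_x-\mathbf 1_y),\qquad c=a+b.$$
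The vector $b$ is balanced and has fewer non-zero entries than $a$. Each $b_v$ is zero or has the sign of $a_v$. Hence $c_v$ has the sign of $a_v$, and $Q_\rho(b)\le\Phi(b)$ by induction.

**Comparing.** Since $\rho$ is symmetric,
$$Q_\rho(a)-Q_\rho(b)=s\sum_{v\in V}c_v\big(\rho(x,v)^\alpha-\rho(y,v)^\alpha\big).$$
The summands at $x$ and $y$ equal $-|c_x|$ and $-|c_y|$. Every other summand is at most $(\lambda-1)|c_v|$. To see this when $c_v>0$, note that $t=\rho(y,v)\ge1$. The triangle inequality and the concavity of $t\mapsto t^\alpha$ then give
$$\rho(x,v)^\alpha-\rho(y,v)^\alpha\le(t+1)^\alpha-t^\alpha\le2^\alpha-1=\lambda-1.$$
When $c_v<0$, exchange the roles of $x$ and $y$. Summing, we obtain
$$Q_\rho(a)-Q_\rho(b)\le(\lambda-1)\,s\|c\|_1-\lambda\,s\big(|c_x|+|c_y|\big).$$
The right-hand side is exactly $\Phi(a)-\Phi(b)$, because
$$\begin{aligned}\|a\|_1^2-\|b\|_1^2&=\big(\|a\|_1-\|b\|_1\big)\big(\|a\|_1+\|b\|_1\big)=2s\|c\|_1,\\ \|a\|^2-\|b\|^2&=\langle a-b,c\rangle=s\big(|c_x|+|c_y|\big).\end{aligned}$$
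Adding $Q_\rho(b)\le\Phi(b)$ proves (3). ∎

**Lemma 2 (Euclidean Coordinates).** *For every metric $\rho$ on $V$, there is a map $\varphi:V\to\mathbb R^{\#V-1}$ with $\|\varphi(u)-\varphi(v)\|^2=\rho(u,v)^\alpha$ for all $u,v\in V$.*

*Proof.* Following Schoenberg (1935), fix $o\in V$ and define the symmetric matrix
$$K_{uv}=\tfrac12\big(\rho(u,o)^\alpha+\rho(v,o)^\alpha-\rho(u,v)^\alpha\big),\qquad u,v\in V.$$
Its row and column at $o$ vanish. When evaluating $a^\top Ka$, we may therefore change $a_o$ to make $a$ balanced. Then $a^\top Ka=-\frac12Q_\rho(a)\ge0$ by Lemma 1.

Thus $K$ is positive semidefinite of rank at most $\#V-1$, so $K_{uv}=\langle\varphi(u),\varphi(v)\rangle$ for some $\varphi:V\to\mathbb R^{\#V-1}$. Finally,
$$\|\varphi(u)-\varphi(v)\|^2=K_{uu}+K_{vv}-2K_{uv}=\rho(u,v)^\alpha.\qquad∎$$

### A.2 Proof of Theorem 1

**Step 1: Placing the Vertices.** We find $\varphi:V\to\mathbb R^{I-1}$ such that
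$$\|\varphi(u)-\varphi(v)\|^q=d_{\mathcal G}(u,v)\qquad\text{for all }u,v\in V.\tag{4}$$
If $\mathcal G$ is not a tree, apply Lemma 2 with $\rho=d_{\mathcal G}$ and $m=\max\{I,4\}$. This gives (4), since $q=2/\alpha$.

If $\mathcal G$ is a tree, fix a root and index the coordinates by the $I-1$ edges. Set $\varphi(v)_e=\sqrt{W(e)}$ if $e$ lies on the path from the root to $v$, and $\varphi(v)_e=0$ otherwise. The vectors $\varphi(u)$ and $\varphi(v)$ differ exactly at the edges of the path from $u$ to $v$. This gives (4) with $q=2$.

**Step 2: Building the Encoder.** Choose $w\in\mathbb R^D$ outside the finitely many hyperplanes $(u-v)^\perp$, for distinct $u,v\in V$. Label the vertices $v_1,\dots,v_I$ so that $\tau_i=\langle w,v_i\rangle$ is strictly increasing. Put $\tau_0=\tau_1-1$ and
$$h_j(x)=\operatorname{ReLU}\big(\langle w,x\rangle-\tau_{j-1}\big),\qquad j=1,\dots,I.$$
We have $h_j(v_i)=0$ for $j>i$ and $h_i(v_i)>0$. The matrix $(h_j(v_i))_{i,j}$ is therefore triangular and invertible. Hence there are $z_1,\dots,z_I\in\mathbb R^{I-1}$ for which the MLP
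$$\mathcal E(x)=\sum_{j=1}^Ih_j(x)\,z_j$$
agrees with $\varphi$ on $V$.

By (4), $d_{\mathcal G}(u,v)=\|\mathcal E(u)-\mathcal E(v)\|_f$ for $f(t)=t^q$. Since $q\ge2$, Example 1 shows that $f$ is a neural snowflake and gives the $2^{q-1}$-relaxed triangle inequality. ∎

### A.3 Proof of Corollary 1

For any map $\varphi$ from $V$ to a Euclidean space and any balanced $a$, expanding the squares gives
$$\sum_{u,v}a_ua_v\|\varphi(u)-\varphi(v)\|^2=-2\Big\|\sum_va_v\varphi(v)\Big\|^2.\tag{5}$$

**Sufficiency.** Let $a\ne0$ be balanced, with $k$ positive entries. These sum to $\|a\|_1/2$, and the other $n-k$ entries sum to $-\|a\|_1/2$. Cauchy–Schwarz on each group gives
$$\|a\|^2\ge\frac{\|a\|_1^2}4\Big(\frac1k+\frac1{n-k}\Big)\ge\frac{\|a\|_1^2}{m_n}.$$
So (1) holds for every $m\ge m_n$. Given $0<\theta\le\theta_n$, choose the $m\ge m_n$ for which $\alpha=2\theta$. Lemma 2 then gives the embedding $\varphi$.

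If $\theta<\theta_n$, then $m>m_n$, so $\Phi(a)<0$ for every balanced $a\ne0$. Applying (3) after rescaling gives $Q_\rho(a)<0$. By (5), $\sum_va_v\varphi(v)\ne0$, which is affine independence.

**Necessity.** As in Weston (2008, Remark 4.2), let $\rho$ be the distance on the unweighted complete bipartite graph with sides of sizes $k=\lfloor n/2\rfloor$ and $l=\lceil n/2\rceil$. Let $a$ equal $1/k$ on the first side and $-1/l$ on the second. Then
$$\sum_{u,v}a_ua_v\,\rho(u,v)^{2\theta}=4^\theta\Big(2-\frac1k-\frac1l\Big)-2=2\big(4^{\theta-\theta_n}-1\big).$$
For $\theta>\theta_n$ this is positive, so (5) rules out an isometric embedding of $(V,\rho^\theta)$. ∎
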